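\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\begin{document}

\title{Proving the Consistency of Coarsened AIPW with One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistency of Coarsened AIPW}
\institute{}
\maketitle

\begin{abstract}
Binning a continuous treatment makes it accessible to doubly robust methods
built for discrete treatments. Lal and Chou showed that a weighted average of
slopes between adjacent bin-level estimates is consistent for the Average
Causal Derivative (ACD). Their proof handles estimation error and coarsening
error separately, and the second part rests on a lemma giving a second-order
approximation within each bin. We prove their theorem in full without either
the decomposition or the lemma. Up to normalization, the estimator is exactly
the average derivative of the broken line through the bin-level estimates.
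This line is uniformly close to the dose-response curve, so one integration by
parts completes the proof. The argument also gives an explicit error bound,
and it uses no smoothness of the conditional treatment density beyond absolute
continuity of the marginal density.

\keywords{average causal derivative \and continuous treatments \and doubly
robust learning}
\end{abstract}

\section{Introduction}

Augmented Inverse Propensity Weighting (AIPW) \cite{rrz} is a standard tool
for estimating counterfactual means when a treatment takes finitely many
values \cite{cattaneo}. Continuous treatments are harder, because propensity
scores are replaced by conditional densities \cite{kennedy}. Lal and Chou
\cite{lc} avoid estimating these densities by cutting the treatment range into
bins of length $\ell$, applying AIPW to each bin, and averaging the slopes
between neighboring bins.

Their setting is the additive potential outcomes model
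\begin{equation}
  Y_i(t) = f(t) + g(X_i) + e_i
  \quad\text{and}\quad
  T_i = h(X_i) + u_i,
  \label{eqn:model}
\end{equation}
with treatment $T_i$, covariates $X_i$, and observed outcome $Y_i = Y_i(T_i)$.
Their main theorem \cite[Theorem~1]{lc} says that this \emph{coarsened AIPW}
estimator converges in probability to the Average Causal Derivative (ACD),
$E[f'(T_i)]$.

The apparent difficulty is the division by $\ell$. A bin-level mean is within
$O(\ell)$ of the dose-response curve for elementary reasons, but an error of
that size can change a slope by a constant. The original proof, which is the
only one we know of, therefore sharpens the error to $O(\ell^2)$ at each bin
midpoint. It then compares each slope with a value of $f'$ and passes from a
Riemann sum to an integral. A separate summation by parts controls the
estimation error.

We show that the elementary $O(\ell)$ bound is already enough, because the
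individual slopes never need to be examined. The tool is classical.
Integrating an average derivative by parts goes back to Stoker \cite{stoker}
and Powell, Stock, and Stoker \cite{pss}; see also \cite{ns}. Klyne and Shah
\cite{ks} apply it, as we do, to the difference between a fitted regression
function and the true one. Lal and Chou's summation by parts is its discrete
counterpart, and they also describe their estimator informally as a piecewise
linear approximation. Our contribution is to make that description an exact
identity, after which one integration by parts bounds both sources of error
at once.\footnote{The split into estimation error and coarsening error is also
used by Ou and Nabi \cite{on}, who study the related problem of binning a
continuous mediator.}

\section{Coarsened AIPW as an Average Derivative}

\subsection{The Estimator}

Let $(Y_i,T_i,X_i)$, $i=1,\dots,N$, be i.i.d.\ draws from~\eqref{eqn:model},
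where $g(X_i)$ and $e_i$ are integrable and $E[e_i\mid X_i]=0$. Throughout,
the treatment is unconfounded, so that $E[e_i\mid T_i,X_i]=0$, and it takes
values in a compact interval $[a,b]$.

For $K\ge2$, put $\ell=(b-a)/K$ and $t_k=a+(k-1)\ell$. The bins are
$S_k=[t_k,t_{k+1})$ for $k<K$ and $S_K=[t_K,b]$. Write
\begin{align*}
  \pi_k &= \Pr(T_i\in S_k), &
  m_k(x) &= E[Y_i\mid T_i\in S_k,\,X_i=x],\\
  p_k(x) &= \Pr(T_i\in S_k\mid X_i=x), &
  \psi_k &= E[m_k(X_i)].
\end{align*}
Given nuisance estimates $\hat p_k$ and $\hat m_k$, the AIPW estimate of
$\psi_k$ is
\[
  \hat\psi_k=\frac1N\sum_{i=1}^N
  \left(\hat m_k(X_i)+\frac{\mathbf 1(T_i\in S_k)}{\hat p_k(X_i)}
  \bigl(Y_i-\hat m_k(X_i)\bigr)\right).
\]
Adjacent bin midpoints are $\ell$ apart, so the coarsened AIPW estimator
of~\cite{lc} is
\begin{equation}
  \hat\psi=\frac{1}{1-\pi_K}\sum_{k=1}^{K-1}
  \pi_k\,\frac{\hat\psi_{k+1}-\hat\psi_k}{\ell}.
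  \label{eqn:estimator}
\end{equation}
We denote the largest bin-level error by
$\delta=\max_{1\le k\le K}|\hat\psi_k-\psi_k|$.

\subsection{Consistency}

Lal and Chou prove that $\hat\psi\xrightarrow{p}E[f'(T_i)]$ as
$N,K\to\infty$, provided that $\delta=o_p(1)$ and that:
\begin{enumerate}
  \item[(i)] for some $\epsilon>0$, $p_k(x)\ge\epsilon\ell$ for all $k$ and $x$;
  \item[(ii)] $f'$ is Lipschitz;
  \item[(iii)] the conditional treatment density $p(t\mid x)$ is $C^2$, with
  uniformly bounded derivatives.
\end{enumerate}
Theorem~\ref{thm:main} contains this result. We state it under the weaker
conditions that our proof uses.

\begin{theorem}
\label{thm:main}
Suppose that $p_k(X_i)>0$ almost surely for each $k$, that $f$ is Lipschitz
with constant $M$, and that $T_i$ has a marginal density $\pi$ that is
absolutely continuous on $[a,b]$. Let
$V=\pi(a)+\pi(b)+\int_a^b|\pi'(t)|\,dt$. Then, whenever $\pi_K<1$,
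\begin{equation}
  \bigl|(1-\pi_K)\hat\psi-E[f'(T_i)]\bigr|\le V(\delta+2M\ell).
  \label{eqn:bound}
\end{equation}
Consequently, if $N,K\to\infty$ and $\delta=o_p(1)$, then
$\hat\psi\xrightarrow{p}E[f'(T_i)]$. In particular, these conclusions hold
under (i)--(iii).
\end{theorem}

\begin{proof}
Let $\mu(t)=f(t)+E[g(X_i)]$ be the dose-response curve. Let $\hat\mu$ be the
continuous broken line through $(t_1,\hat\psi_1),\dots,(t_K,\hat\psi_K)$,
extended as a constant over $S_K$. For $k<K$, its slope on $S_k$ is
$(\hat\psi_{k+1}-\hat\psi_k)/\ell$, so~\eqref{eqn:estimator} reads
\begin{equation}
  (1-\pi_K)\hat\psi=\int_a^b\hat\mu'(t)\,\pi(t)\,dt.
  \label{eqn:identity}
\end{equation}

Next, we bound the gap $D=\hat\mu-\mu$. Unconfoundedness gives
$m_k(x)=g(x)+E[f(T_i)\mid T_i\in S_k,\,X_i=x]$. Averaging over $x$ shows that
$\psi_k$ lies between the infimum and the supremum of $\mu$ on $S_k$. Hence
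$|\hat\psi_j-\mu(t)|\le\delta+2M\ell$ whenever all of $S_j$ is within $2\ell$
of $t$. For $t\in S_k$, the value $\hat\mu(t)$ is a convex combination of
$\hat\psi_k$ and $\hat\psi_{k+1}$ (or is $\hat\psi_K$, if $k=K$), and the
corresponding bins are within $2\ell$ of $t$. Thus
\begin{equation}
  |D(t)|\le\delta+2M\ell\qquad\text{for all }t\in[a,b].
  \label{eqn:uniform}
\end{equation}

Both $D$ and $\pi$ are absolutely continuous, and $\mu'=f'$. We may therefore
subtract $E[f'(T_i)]$ from~\eqref{eqn:identity} and integrate by parts:
\begin{equation}
  (1-\pi_K)\hat\psi-E[f'(T_i)]
  =\int_a^b D'\pi
  =D(b)\pi(b)-D(a)\pi(a)-\int_a^b D\,\pi'.
  \label{eqn:parts}
\end{equation}
Inserting~\eqref{eqn:uniform} gives~\eqref{eqn:bound}. Consistency follows
because $\ell\to0$ and $\pi_K=\int_{b-\ell}^b\pi\to0$.

Finally, we check the hypotheses under (i)--(iii). Condition (i) gives
$p_k>0$. By (ii), $f'$ is bounded on $[a,b]$, so $f$ is Lipschitz. By (iii),
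the functions $p(\cdot\mid x)$ share a Lipschitz constant, so their average
$\pi(t)=E[p(t\mid X_i)]$ is Lipschitz and hence absolutely continuous. \qed
\end{proof}

Put simply, two curves that are uniformly close have nearly the same average
derivative, however different their slopes may be at any one point. It makes
no difference whether the gap between them comes from sampling or from
binning. The argument applies to each realization of the sample, so dependence
among the $\hat\psi_k$ plays no role. Since $\pi_K\le V\ell$, it also recovers
the error of order $\delta+\ell$ that is implicit in the original proof.

\paragraph{Practical guidance.}
The weights in~\eqref{eqn:estimator} are population probabilities, as in the
theorem of~\cite{lc}. An analyst will usually substitute the sample shares
$\hat\pi_k$, and this is harmless if the number of bins is moderate. Each
slope of $\hat\mu$ is at most $2M+2\delta/\ell$ in absolute value, and
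\[
  E\Bigl[\sum_{k}|\hat\pi_k-\pi_k|\Bigr]
  \le\sum_k\sqrt{\pi_k/N}\le\sqrt{K/N}
\]
by the Cauchy--Schwarz inequality. The substitution therefore changes the sum
in~\eqref{eqn:estimator} by at most $(2M+2\delta/\ell)\,O_p(\sqrt{K/N})$,
which is $o_p(1)$ when $\delta=o_p(1)$ and $K=O(N^{1/3})$. Also
$\hat\pi_K\xrightarrow{p}0$, because $E[\hat\pi_K]=\pi_K\to0$. Consistency is
thus preserved in this range, which includes the order $N^{1/5}$ recommended
in~\cite{lc}.

\section{Numerical Example}

A closed-form example confirms that the second-order approximation is not
concealed in our argument. In it, every slope is wrong by the same fixed
amount, yet~\eqref{eqn:bound} certifies that their average is accurate.

Take $[a,b]=[0,1]$, $f(t)=t$, and $g=0$, so that the ACD is $1$. Let $X_i$ be
a fair coin and let $K$ be even. Let $p(t\mid0)$ rise linearly from $0$ to $2$
across each of $S_1\cup S_2$, $S_3\cup S_4$, and so on, and let
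$p(t\mid1)=2-p(t\mid0)$. Then $T_i$ is uniform and $p_k(x)\ge\ell/2$, so
Theorem~\ref{thm:main} applies with $M=1$ and $V=2$ for every such
$K$.\footnote{The design changes with $K$ and violates (iii), so it does not
conflict with any step of~\cite{lc}.}

In terms of the position $s=(t-t_k)/\ell$ within a bin, the two conditional
densities equal $s$ and $2-s$ for odd $k$, and $1+s$ and $1-s$ for even $k$.
Table~\ref{tab:example} lists the resulting within-bin means of $s$. Averaging
them over the two values of $X_i$ gives $(\psi_k-t_k)/\ell$.

\begin{table}
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccc}
\toprule
Bin & Mean of $s$, $X_i=0$ & Mean of $s$, $X_i=1$ & $\psi_k$
    & $(\psi_{k+1}-\psi_k)/\ell$\\
\midrule
$k$ odd  & $2/3$ & $4/9$ & $t_k+5\ell/9$ & $8/9$\\
$k$ even & $5/9$ & $1/3$ & $t_k+4\ell/9$ & $10/9$\\
\bottomrule
\end{tabular}
\medskip
\caption{Exact Bin-Level Means and Slopes When the True Slope Is One.}
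\label{tab:example}
\end{table}

Each $\psi_k$ misses the midpoint value of $\mu$ by $\ell/18$, and each slope
misses $f'$ by $1/9$, however fine the bins are. A slope-by-slope argument
cannot give an error bound below $1/9$ here. Nevertheless, with $\delta=0$ the
estimator equals $1-1/(9(K-1))$. The left side of~\eqref{eqn:bound} is then
$10/(9K)$ and the right side is $4/K$, so the bound has the correct order.

\section{Conclusion}

The consistency of coarsened AIPW follows from three facts. The estimator is
a normalized average derivative of a broken line, that line is uniformly close
to the dose-response curve, and integration by parts turns uniform closeness
into closeness of average derivatives. This proves Lal and Chou's theorem
without a midpoint expansion, a Riemann sum approximation, or a separate
analysis of the weights. As in their theorem, uniform consistency of the
bin-level estimates is a hypothesis, to be checked for the nuisance estimators
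at hand.

\end{document}
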